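# Cross-validation Bandwidth Matrices When the Dimension Grows with the Sample Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rates of convergence for selectors of full bandwidth matrices have been derived with the dimension $d$ held fixed, and the rate $n^{-2/(d+6)}$ of smoothed cross-validation (SCV) deteriorates quickly with $d$. For the normal kernel we prove finite sample bounds that hold for all $d\le c\log n$. They are uniform over classes of bounded densities defined by moment conditions on the squared characteristic function. These classes contain normal location mixtures with boundedly many components, and for fixed $d$ they exhaust the usual smooth densities. With three square integrable derivatives (two if $d$ is large), the optimal matrix is unique and unbiased cross-validation has relative error of order at most $C^dn^{-d/(2d+8)}$. With $4+d/4$ derivatives, a modified SCV selector achieves $C^dn^{-1/2}$. Over sufficiently large classes no selector avoids an exponential factor, and none is uniformly consistent once $d\ge4\log_2n$. For $\sqrt{\log n}\ll d\ll\log n$ we bound this factor by $e^{o(d)}(\int f^3)^{1/2}/\int f^2$ and give a matching minimax lower bound.

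*Key words:* geodesic convexity, growing dimension, mean integrated squared error, minimax, relative rate, smoothed cross-validation

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and let $\phi_H$ denote the $N(0,H)$ density. We study the kernel estimator
$$\hat f(x;H)=n^{-1}\sum_{i=1}^n\phi_H(x-X_i),$$
where the bandwidth matrix $H$ ranges over the set $\mathcal H$ of all symmetric positive-definite matrices. A data-driven choice of $H$ is usually judged by its relative distance from the matrix $H_{\rm MISE}$ that minimizes mean integrated squared error (MISE), or from its asymptotic version $H_{\rm AMISE}$.

Duong & Hazelton (2005) developed smoothed cross-validation (SCV) for full matrices. Their theorem 4 gives the relative rate $n^{-2/(d+6)}$ for $d\ge2$, assuming bounded eighth derivatives. Chacón & Duong (2011, 2013) obtained the same rate with unconstrained pilot matrices. The second of these papers also gives the rate $n^{-d/(2d+8)}$ for convergence of unbiased cross-validation (UCV) to $H_{\rm MISE}$, which Sain *et al.* (1994) had found for diagonal matrices.

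For very smooth densities the rate $n^{-1/2}$ is attainable. See Chiu (1991), Jones *et al.* (1991) and Hall *et al.* (1992) for $d=1$, Wu & Tsai (2004) for coordinatewise bandwidths, and Wu *et al.* (2014) for the functionals needed by plug-in selectors of full matrices. Hall & Marron (1991) gave univariate lower bounds. Varet *et al.* (2019) proved oracle inequalities over finite sets of matrices, but these do not locate the optimal matrix.

All of these rates hold $d$ fixed and leave the dependence of the constants on $d$ open. Duong & Hazelton (2005, section 4.3) point out that the constants could reverse comparisons between selectors. The usual proofs cannot simply be repeated for growing $d$. They rest on the convex asymptotic approximation to the MISE, which for normal data breaks down when $d$ is of order $\log n/\log\log n$.

In this paper we remove the assumption of fixed dimension. To our knowledge no relative rate for full matrices has been available in this setting. In section 2 we define the target densities and show that the exact MISE has a unique, well separated minimizer for $d\le c\log n$. Section 3 describes the selectors. In section 4 we replace the rate $n^{-2/(d+6)}$ by $C^dn^{-1/2}$ throughout this range, for densities with $4+d/4$ derivatives. We also improve the rate under the conditions of Duong & Hazelton, and show that neither the exponential factor nor the logarithmic limit on $d$ can be removed. Proofs are in the appendix.

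## 2. Optimal bandwidth matrices

Let $\varphi$ be the characteristic function of $f$, and let $R=\int f^2$. In frequency integrals, $dt$ denotes Lebesgue measure divided by $(2\pi)^d$. We write $u=u_H=t^{\rm T}Ht$, $k=e^{-u/2}$, $\beta=1-1/n$ and
$$\Psi(H)=\int k|\varphi|^2dt,\qquad \Phi(H)=2\Psi(H)-\beta\Psi(2H),\qquad V(H)=n^{-1}(4\pi)^{-d/2}|H|^{-1/2}.$$
By Parseval's identity the MISE is
$$M(H)=R+V(H)-\Phi(H).$$

Let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms. We measure relative error by the affine invariant distance
$$\delta(H,H')=\|\log(H^{-1/2}H'H^{-1/2})\|_F .$$
This metric is complete. Its unit speed geodesics are $H_\tau=H^{1/2}e^{\tau D}H^{1/2}$, with $D$ symmetric and $\|D\|_F=1$ (Bhatia, 2007, chapter 6). For fixed $d$, a rate in this distance is a relative rate in the usual sense.

We need regularity conditions that have the same meaning in every dimension. Let $\nu_H$ be the probability measure $k|\varphi|^2dt/\Psi(H)$, with expectation $\mathbb E_H$ and variance ${\rm Var}_H$, and put $J_H=\mathbb E_H\,tt^{\rm T}$. Call $H$ *admissible* if $\Psi(H)\ge e^{-2d}R$. For $\kappa\ge1$ and $2\le s\le4+d/4$, let $\mathcal F_d(\kappa,s)$ be the class of densities such that:

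(F1) $R\ge\kappa^{-d}$ and $\|f\|_\infty\le\kappa^d$.

(F2) $\kappa^{-1}(I+H)^{-1}\preceq J_H\preceq\kappa I$ for all admissible $H$.

(F3) ${\rm Var}_H(t^{\rm T}At)\le\kappa\|A\|_F^2$ for all admissible $H$ and symmetric $A$.

(F4) $\int|t|^{2s}|\varphi|^2dt\le(\kappa d)^sR$.

Condition (F2) fixes the scale of $f$. Condition (F3) says that quadratic forms in $t$ fluctuate no more than they would for independent coordinates. Condition (F4) asks for $s$ square integrable derivatives, and by Hölder's inequality it implies the same bound for smaller exponents.

**Proposition 1**

(a) *For fixed $d$, every bounded density with $\int|t|^{2s}|\varphi|^2dt<\infty$ lies in $\mathcal F_d(\kappa,s)$ for some $\kappa$. This holds with $s=4$ under the conditions of theorem 4 of Duong & Hazelton (2005).*

(b) *Let $f=e^{-p}$ with $p\in C^2$ and $\|\nabla^2p\|\le K$. Suppose that $|p-p_0|\le K$ for some $p_0\in C^2$ with $\nabla^2p_0\succeq I/K$. Then $f\in\mathcal F_d(\kappa,2)$, where $\kappa$ depends only on $K$.*

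(c) *Every mixture of at most $K$ densities $N(\mu_i,I)$, with arbitrary means, lies in $\mathcal F_d(\kappa,4+d/4)$, where $\kappa$ depends only on $K$.*

Our first theorem describes the exact MISE. Throughout, $\ell=n^{-2/(d+4)}$.

**Theorem 1**

*There are constants $c,C,C_0,d_0>0$, depending only on $\kappa$, with the following property. Suppose that*

(A) *$f\in\mathcal F_d(\kappa,s)$, $n\ge C_0^d$, and either $s\ge3$ or $d\ge d_0$.*

*Then $M$ has a unique minimizer $H_*=H_{\rm MISE}$, and $c\ell I\preceq H_*\preceq C\ell I$. With $\delta=\delta(H,H_*)$,*
$$M(H)-M(H_*)\ge cRe^{-Cd\ell}\ell^2\delta^2\quad\text{if }\delta\le1,\tag{1}$$
$$M(H)-M(H_*)\ge C^{-d}\ell^2\min(\delta,1)^2\quad\text{for all }H\in\mathcal H.\tag{2}$$

The main step is to show that $\log\Phi$ is strongly concave along geodesics in a region containing all near-minimizers. This resembles the B-inequality of Cordero-Erausquelin *et al.* (2004). That result does not apply here, since $\Phi$ is a difference and $f$ need not be log-concave.

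## 3. Unbiased and smoothed cross-validation

Put $w(u)=(1-e^{-u/2})^2$ and
$$U_n(t)=\frac1{n(n-1)}\sum_{i\ne j}\cos\{t^{\rm T}(X_i-X_j)\}.$$
In the frequency domain, the UCV criterion of Duong & Hazelton (2005, equation 10) is
$${\rm UCV}(H)=V(H)+\int\{w(u)-1\}U_n(t)\,dt .$$
Let $\hat H_{\rm UCV}$ be a global minimizer over $\mathcal H$, or $I$ if there is none. All minimizers are chosen measurably.

Our SCV criterion is
$${\rm SCV}(H)=V(H)+\int_{|t|\le T}w(u)U_n(t)\,dt,\qquad T=d^{1/2}n^{1/(d+8)}.$$
Like that of Duong & Hazelton, it has a scalar pilot bandwidth. It omits the diagonal terms, as in Hall *et al.* (1992), and replaces the normal pilot kernel by a frequency cut-off, as in Chiu (1991) and Wu & Tsai (2004). We define $\hat H_{\rm SCV}$ as a minimizer of SCV over the compact set
$$\{H:\delta(H,\hat H_{\rm UCV})\le r_n\},\qquad r_n=n^{-d/(2d+8)}e^{\sqrt{\log n}}.$$
This restriction limits the effect of pilot bias when $f$ has few derivatives relative to $d$. Neither selector uses $\kappa$ or $s$.

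## 4. Asymptotic analyses

### 4.1. Convergence rates for UCV and SCV

Let $\varepsilon_n=n^{-1/40}+e^{-\sqrt{\log n}/2}$ and $\alpha=2(s-2)/(d+8)$.

**Theorem 2**

*There are constants $C,C_0,d_0$, depending only on $\kappa$, such that under* (A) *and for all $x\ge1$,*
$$\mathbb P\{\delta(\hat H_{\rm UCV},H_{\rm MISE})>xC^dn^{-d/(2d+8)}\}\le x^{-1}+n^{-1/40},\tag{3}$$
$$\mathbb P\{\delta(\hat H_{\rm SCV},H_{\rm MISE})>xC^d\min(n^{-\alpha},r_n)\}\le x^{-1}+\varepsilon_n.\tag{4}$$
*In particular, SCV has rate $C^dn^{-1/2}$ when $s=4+d/4$.*

When $d\ge\sqrt{\log n}$, both bounds are at most $C^dn^{-1/2}$ for a larger $C$, whatever the value of $s$. UCV is affine equivariant whenever its minimum is attained, so (3) also holds for all invertible affine images of these densities.

Proposition 1(a) gives the following consequence.

**Corollary 1**

*For fixed $d$, under the conditions of theorem 4 of Duong & Hazelton (2005), $\hat H_{\rm SCV}$ converges to $H_{\rm MISE}$ at the relative rate $\min(n^{-4/(d+8)},r_n)$.*

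Those authors state their rate for $H_{\rm AMISE}$, which differs from $H_{\rm MISE}$ by a relative $O(n^{-2/(d+4)})$ (see their section 4.1). For that target our rate is therefore $n^{-2/(d+4)}$, again faster than $n^{-2/(d+6)}$.

### 4.2. The cost of dimension

In the next theorem, $\delta(\hat H,H_{\rm MISE})$ means the distance to the set of minimizers of $M$. This set is non-empty for the densities constructed.

**Theorem 3**

*There is an absolute constant $\kappa_0$ such that, for all $n\ge2$, all $d\ge1$ and every selector $\hat H$, some $f\in\mathcal F_d(\kappa_0,4+d/4)$ satisfies*
$$\mathbb P\{\delta(\hat H,H_{\rm MISE})\ge\tfrac14\min(d^{1/2},\,2^{d/8}n^{-1/2})\}\ge\tfrac14 .$$

For $\kappa\ge\kappa_0$ and $n\ge C_0^d$, the minimax relative error over $\mathcal F_d(\kappa,4+d/4)$ thus lies between $2^{d/8}n^{-1/2}$ and $C^dn^{-1/2}$, up to constants. Uniform consistency is possible for $d\le c\log n$ and impossible for $d\ge4\log_2n$.

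Over a wide intermediate range we can identify the exponential factor. Let $\Lambda(f)=R^{-2}\int f^3$. This quantity is affine invariant, and $\Lambda(f)\ge1$ by the Cauchy–Schwarz inequality.

**Theorem 4**

*Suppose that $n\to\infty$, $d/\sqrt{\log n}\to\infty$ and $d/\log n\to0$.*

(a) *Fix $\kappa$. With probability tending to one, uniformly over $\mathcal F_d(\kappa,2)$, both selectors satisfy*
$$\delta(\hat H,H_{\rm MISE})\le e^{o(d)}\{\Lambda(f)/n\}^{1/2}.$$

(b) *Fix $L\ge2/\sqrt3$, and let $\kappa$ be sufficiently large in terms of $L$. For large $n$ and every selector, some $f\in\mathcal F_d(\kappa,4+d/4)$ with $\Lambda(f)\le3L^d$ satisfies*
$$\mathbb P\{\delta(\hat H,H_{\rm MISE})\ge e^{-o(d)}(L^d/n)^{1/2}\}\ge\tfrac14 .$$

For a normal density $\Lambda=(2/\sqrt3)^d$, so the bound in (a) is $(4/3)^{d/4+o(d)}n^{-1/2}$.

### 4.3. Comparison with earlier rates

Table 1 summarizes the results. If $d\to\infty$ with $d=o(\log n)$, the expressions in its first two rows decrease more slowly than any power of $n$, while both rates in theorem 2 are $n^{-1/2+o(1)}$. Theorem 4 adds that, in its range, pilot smoothing can improve on the worst-case error of UCV by at most a factor $e^{o(d)}$.

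Table 1. *Relative rates, each under the conditions of the result cited*

| Selector | Rate | Dimension |
|---|---|---|
| SCV (Duong & Hazelton, 2005) | $n^{-2/(d+6)}$ | fixed |
| Plug-in (Wand & Jones, 1994) | $n^{-4/(d+12)}$ | fixed |
| UCV (Chacón & Duong, 2013) | $n^{-d/(2d+8)}$ | fixed |
| Coordinatewise (Wu & Tsai, 2004) | $n^{-1/2}$ | fixed |
| UCV (theorem 2) | $C^dn^{-d/(2d+8)}$ | $d\le c\log n$ |
| SCV (theorem 2, $s=4+d/4$) | $C^dn^{-1/2}$ | $d\le c\log n$ |

## 5. Conclusions

Under (F1)–(F4), with three derivatives in low dimensions, cross-validation recovers all $d(d+1)/2$ entries of the optimal bandwidth matrix up to dimension $c\log n$. No method does so uniformly beyond another multiple of $\log n$. These results concern the choice of matrix, and the density estimate itself still suffers from the curse of dimensionality.

Some questions remain open. We have not found the sharp constant in the threshold $d\asymp\log n$, and our constants are too crude for numerical use. We also do not claim that (4) is optimal when $s<4+d/4$ and $d\ll\sqrt{\log n}$.

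## References

Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and geometry of Markov diffusion operators*. Springer, Cham.

Bhatia, R. (2007). *Positive definite matrices*. Princeton University Press, Princeton.

Chacón, J. E. & Duong, T. (2011). Unconstrained pilot selectors for smoothed cross-validation. *Aust. N. Z. J. Stat.* **53**, 331–351.

Chacón, J. E. & Duong, T. (2013). Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. *Electron. J. Stat.* **7**, 499–532.

Chen, X. & Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields* **176**, 1097–1163.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42**, 1564–1597.

Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.* **19**, 1883–1905.

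Cordero-Erausquelin, D., Fradelizi, M. & Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214**, 410–427.

Duong, T. & Hazelton, M. L. (2005). Cross-validation bandwidth matrices for multivariate kernel density estimation. *Scand. J. Statist.* **32**, 485–506.

Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

Hall, P. & Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90**, 149–173.

Hall, P., Marron, J. S. & Park, B. U. (1992). Smoothed cross-validation. *Probab. Theory Related Fields* **92**, 1–20.

Jones, M. C., Marron, J. S. & Park, B. U. (1991). A simple root $n$ bandwidth selector. *Ann. Statist.* **19**, 1919–1932.

Sain, S. R., Baggerly, K. A. & Scott, D. W. (1994). Cross-validation of multivariate densities. *J. Amer. Statist. Assoc.* **89**, 807–817.

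van der Vaart, A. W. & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer, New York.

Varet, S., Lacour, C., Massart, P. & Rivoirard, V. (2019). Numerical performance of Penalized Comparison to Overfitting for multivariate kernel density estimation. arXiv:1902.01075.

Wand, M. P. & Jones, M. C. (1994). Multivariate plug-in bandwidth selection. *Comput. Statist.* **9**, 97–116.

Wu, T.-J., Hsu, C.-Y., Chen, H.-Y. & Yu, H.-C. (2014). Root $n$ estimates of vectors of integrated density partial derivative functionals. *Ann. Inst. Statist. Math.* **66**, 865–895.

Wu, T.-J. & Tsai, M.-H. (2004). Root $n$ bandwidths selectors in multivariate kernel density estimation. *Probab. Theory Related Fields* **129**, 537–558.

## Appendix: proofs of theorems

### Proof of proposition 1

(a) For every $r>0$,
$$\Psi(H)\le\int_{|t|>r}|\varphi|^2dt+C_dr^{d-1}\|H\|^{-1/2},$$
so the admissible matrices form a bounded set. The densities of the corresponding $\nu_H$ are therefore uniformly bounded below near the origin, which gives the lower bound in (F2). The upper bounds in (F2) and (F3) follow from $\nu_H\le e^{2d}\nu_0$.

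A density with bounded second derivatives is bounded. If its eighth derivatives are bounded and $\triangle$ is the Laplacian, then
$$\int|t|^8k|\varphi|^2dt=\int f\,(\phi_H*\triangle^4f)\le\|\triangle^4f\|_\infty .$$
Letting $H\to0$ gives $s=4$.

(b) Expanding $p$ about its minimum gives $1\ge\|f\|_\infty(2\pi/K)^{d/2}$ and $R\ge\|f\|_\infty^2(\pi/K)^{d/2}$. Expanding $p_0$ gives $1\le e^{2K}\|f\|_\infty(2\pi K)^{d/2}$. Hence (F1) holds.

Let $(X,Y)$ have density $f(x)f(y)\phi_H(x-y)/\Psi(H)$. This is a bounded perturbation of a strongly log-concave density. It therefore satisfies the Poincaré inequality ${\rm Var}\,h(X,Y)\le K'\mathbb E|\nabla h|^2$ with $K'=Ke^{4K}$ (Bakry *et al.*, 2014, chapter 4).

Put $g=\nabla p$ and $Q=\nabla^2f/f=gg^{\rm T}-\nabla^2p$. Parseval's identity gives
$$\mathbb Eg(X)=0,\qquad J_H=\mathbb E\,g(X)g(Y)^{\rm T},\qquad \mathbb E_H(t^{\rm T}At)^2=\mathbb E\,{\rm tr}\{AQ(X)AQ(Y)\}.$$
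The Poincaré inequality gives ${\rm Cov}\,g(X)\preceq K'K^2I$. Hence $J_H\preceq K'K^2I$ and $\mathbb E|Ag(X)|^2\le K'K^2\|A\|_F^2$. Expanding the trace,
$${\rm Var}_H(t^{\rm T}At)\le{\rm Var}\{g(X)^{\rm T}Ag(Y)\}+2K\,\mathbb E|Ag(X)|^2+K^2\|A\|_F^2 .$$
The first term is at most $2K'K^2\mathbb E|Ag(X)|^2$. This proves (F3), and letting $H\to0$ gives (F4) with $s=2$.

Finally, let $q=\phi_{H/2}*f$. The density $q^2/\Psi(H)$ has Fisher information matrix $4J_H$. It is the density of $(X+Y)/2$ plus an independent $N(0,H/4)$ vector, so its covariance is at most $K'I/2+H/4$. The Cramér–Rao inequality gives $J_H\succeq(2K'I+H)^{-1}$.

(c) Here $|\varphi|^2\le e^{-|t|^2}$. Discarding the positive cross terms between components gives $\Psi(H)\ge K^{-1}\int ke^{-|t|^2}dt$. Thus $\nu_H\le K\cdot N(0,(2I+H)^{-1})$, including at $H=0$. Condition (F1) and the upper bounds in (F2)–(F4) follow, using $\mathbb E(\chi_d^2)^s\le(d+2s)^s\le(10d)^s$.

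For a unit vector $e$, put $\sigma^2=e^{\rm T}(2I+H)^{-1}e$. Then $\nu_H\{|e^{\rm T}t|\le\sigma/(2K)\}\le1/2$, so $e^{\rm T}J_He\ge\sigma^2/(8K^2)$. ∎

### Proof of theorem 1

From now on $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. Powers of $d$ are absorbed into $C^d$. We choose $C_0$ last. Taking it large makes $\ell\le C_0^{-2/5}$ as small as required, and makes $C^d$ smaller than any prescribed positive power of $n$.

Put $B(H)=\int w(u)|\varphi|^2dt$, $N=V+B$ and $M_*=\inf M$. Then $N(H)-M(H)=\Psi(2H)/n$. Jensen's inequality and (F4) give
$$\Psi(H)\ge Re^{-\kappa d\|H\|/2},\qquad\Psi\le\Phi\le2\Psi.\tag{5}$$
The set $\{u\le\ell\}$ has $dt$-measure at most $2\ell^{d/2}nV=2V/\ell^2$, and $w(u)\ge c\ell^2$ outside it. Hence $R\le CN/\ell^2$. Together with $w(u)\le u^2/4$ and (F4), this gives
$$N\ge cR\ell^2,\qquad0\le N-M\le R/n\le Cn^{-1/5}N\le N/2,\qquad M_*\le N(\ell I)\le C^d\ell^2.\tag{6}$$

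Define $W=\int k(1-\beta k)\,tt^{\rm T}|\varphi|^2dt$. Along the geodesic $H_\tau$,
$$\frac{d}{d\tau}M(H_\tau)\Big|_{\tau=0}={\rm tr}\{D(H^{1/2}WH^{1/2}-\tfrac12VI)\}.\tag{7}$$

**Lemma 1**

*Let $H$ be admissible and let $e$ be a unit vector.*

(i) $e^{\rm T}We\le C\Psi\min(1,{\rm tr}H+1/n)$.

(ii) *If $H\succeq\mu ee^{\rm T}$ with $\mu>0$, then $\mu e^{\rm T}We\ge c\Psi\min\{1,\mu e^{\rm T}(I+H)^{-1}e\}^2$.*

(iii) *If $H\preceq I$ and ${\rm tr}H\ge512\kappa^7\|H\|$, then $e^{\rm T}We\ge c\Psi\min(1,{\rm tr}H)$.*

*Proof.* We have $e^{\rm T}We=\Psi\,\mathbb E_H\{(1-\beta k)(e^{\rm T}t)^2\}$. By (F2) and (F3), $\mathbb E_H(e^{\rm T}t)^4\le2\kappa^2$ and $\mathbb E_Hu^2\le2\kappa^2({\rm tr}H)^2$. Since $1-\beta k\le\min(1,u/2+1/n)$, the Cauchy–Schwarz inequality gives (i).

For (ii), put $z=\mu(e^{\rm T}t)^2\le u$. Then $z(1-\beta k)\ge z(1-e^{-z/2})\ge z^2/(2+z)$. The last function is increasing and convex, so Jensen's inequality and (F2) give the claim.

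For (iii), we have $J_H\succeq I/(2\kappa)$ and ${\rm Var}_Hu\le\kappa\|H\|\,{\rm tr}H$. By Chebyshev's inequality, the set $S=\{u\le{\rm tr}H/(4\kappa)\}$ has
$$\nu_H(S)\le16\kappa^3\|H\|/{\rm tr}H\le1/(32\kappa^4).$$
Thus $\mathbb E_H(e^{\rm T}t)^21_S\le1/(4\kappa)$, and so $\mathbb E_H(e^{\rm T}t)^21_{S^c}\ge1/(4\kappa)$. On $S^c$ we have $1-\beta k\ge c\min(1,{\rm tr}H)$. ∎

**Lemma 2**

*There is a constant $C_1$ such that, with $\eta=C_1^{-d}\ell^2$, every $H'$ with $M(H')\le M_*+\eta$ satisfies $c\ell I\preceq H'\preceq C\ell I$.*

*Proof.* Ekeland's (1974) variational principle gives an $H$ with $\delta(H,H')\le1$, $M(H)\le M(H')$ and $M(\cdot)\ge M(H)-\eta\,\delta(\cdot,H)$. It suffices to bound the extreme eigenvalues $\lambda_-\le\lambda$ of $H$. By (7),
$$\|H^{1/2}WH^{1/2}-\tfrac12VI\|_F\le\eta.\tag{8}$$

Evaluating (5) at $I/\kappa$ shows that $R-M_*\ge\frac34e^{-d/2}R$. For large $C_1$ it follows that $\Phi(H)\ge\frac12e^{-d/2}R$, and hence
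$$\Psi(H)\ge\tfrac14e^{-d/2}R\ge e^{-2d}R\ge C^{-d}.$$
So $H$ is admissible. Lemma 1(ii), applied to a top eigenvector, and (8) give
$$c\Psi\min(1,\lambda)^2\le V/2+\eta.\tag{9}$$
If $V\le4\eta$ and $C_1$ is large, then (9) gives $\lambda\le\ell$. This implies $V\ge(4\pi)^{-d/2}\ell^2>4\eta$, a contradiction. Hence $V>4\eta$, and (8) yields
$$\tfrac14VH^{-1}\preceq W\preceq\tfrac34VH^{-1}.\tag{10}$$

By (6), $V\le N\le C^d\ell^2$, so $\lambda\ge|H|^{1/d}\ge c\ell\ge1/n$. Now (10) and lemma 1(i) give
$$\lambda_-\ge\frac{cV}{\Psi\min(1,{\rm tr}H)}\ge\frac{cV}\Psi.\tag{11}$$
Since $V\le n^{-1}\lambda_-^{-d/2}$, we obtain $(V/\Psi)^{1+d/2}\le C^d/n$, and so $V/\Psi\le C\ell$. Then (9) shows that $\lambda\le1$.

For a top eigenvector $e$ we therefore have $e^{\rm T}We\ge c\Psi\min(1,{\rm tr}H)$. This follows from lemma 1(iii) if ${\rm tr}H\ge512\kappa^7\lambda$, and from lemma 1(ii) otherwise. Combining it with (10) and (11) gives $\lambda\le C\lambda_-$. Finally, (9) gives $\lambda^2\le CV/\Psi\le C^dn^{-1}\lambda^{-d/2}$, so $\lambda\le C\ell$. ∎

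Fix $C_2$ so that $\mathcal K=\{H:C_2^{-1}\ell I\preceq H\preceq C_2\ell I\}$ contains the unit ball about every matrix in lemma 2. The set $\mathcal K$ is compact, so $M$ has a minimizer $H_*$. It is geodesically convex, by monotonicity of the weighted matrix geometric mean. Its members are admissible by (5).

**Lemma 3**

*Along unit speed geodesics in $\mathcal K$, $(\log\Phi)''\le-c\ell^2$.*

*Proof.* At $H\in\mathcal K$ put $\dot H=H^{1/2}DH^{1/2}$, $\ddot H=H^{1/2}D^2H^{1/2}$ and $y=t^{\rm T}\dot Ht$. Then $\|\dot H\|_F\le C\ell$, ${\rm tr}\ddot H\ge c\ell$ and $|y|\le u$. Differentiation gives
$$\Phi'=-\int(k-\beta k^2)y|\varphi|^2dt,\qquad\Phi''=-{\rm tr}(W\ddot H)+\int(k/2-\beta k^2)y^2|\varphi|^2dt.\tag{12}$$

First suppose that $d\ge d_0$. Write $a=\Psi(H)$, $b=\beta\Psi(2H)$, $m_1=\mathbb E_Hy$ and $m_2=\mathbb E_{2H}y$. Then $\Phi=2a-b$ and $\Phi'=bm_2-am_1$. The last integral in (12) is at most $\frac a2{\rm Var}_Hy+\frac a2m_1^2-bm_2^2$. The terms involving the means are controlled by the identity
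$$(2a-b)(\tfrac a2m_1^2-bm_2^2)-(am_1-bm_2)^2=-\tfrac12ab(m_1-2m_2)^2\le0.$$
For large $d_0$, lemma 1(iii) applies throughout $\mathcal K$. Together with (F3) it gives
$$\Phi\,(\log\Phi)''\le-{\rm tr}(W\ddot H)+\tfrac a2{\rm Var}_Hy\le a\ell^2\{C-c\min(\ell^{-1},d)\}.$$
The claim follows when $d_0$ and $C_0$ are large, since $\Phi\le2a$.

Now suppose that $d<d_0$ and $s\ge3$. The factor $k/2-\beta k^2$ is negative for $u\le1$. By (F4), the last integral in (12) is therefore at most $\int u^3|\varphi|^2dt\le C\ell^3R$. Lemma 1(ii) with $\mu=\ell/C_2$, together with (5), gives ${\rm tr}(W\ddot H)\ge c\ell^2R$. Hence $(\log\Phi)''\le\Phi''/\Phi\le-c\ell^2$. ∎

To finish the proof of theorem 1, put $g=R-M_*>0$ and $F=\log(V+g)-\log\Phi$. Then $F\ge0$ on $\mathcal H$ and $F(H_*)=0$. As $\log V$ is affine along geodesics, $\log(V+g)$ is convex along them. Lemma 3 therefore gives $F(H)\ge c\ell^2\delta(H,H_*)^2$ on $\mathcal K$. By (5),
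$$M(H)-M_*=\Phi(e^F-1)\ge\Psi F\ge cRe^{-Cd\ell}\ell^2\delta(H,H_*)^2,\qquad H\in\mathcal K.$$
Outside $\mathcal K$ we have $M-M_*\ge\eta$. This proves (1), (2) and uniqueness. ∎

### Proof of theorem 2

Let $a$ be real, even, bounded and integrable, with inverse Fourier transform $\check a$. Then $\xi(a)=\int a(U_n-|\varphi|^2)dt$ is a centred U-statistic with kernel $\check a(x-y)$. The density of $X_1-X_2$ is at most $R$, so Hoeffding's variance formula gives
$$\mathbb E\xi(a)^2\le\frac4n\int(\check a*f)^2f+\frac{4R}{n^2}\int a^2dt,\qquad\int(\check a*f)^2f\le\|f\|_\infty\int a^2|\varphi|^2dt.\tag{13}$$
Write $\xi_H=\xi(w(u_H)-1)$, so that ${\rm UCV}(H)=N(H)-R+\xi_H$.

We use the following maximal inequality for $r=1$ (Chernozhukov *et al.*, 2014, corollary 5.1) and $r=2$ (Chen & Kato, 2020, corollary 5.3). Let $\mathcal G$ be a pointwise measurable class of symmetric functions of $r$ observations, with $|h|\le b$ and $\mathbb Eh^2\le\sigma^2\le b^2$ for all $h\in\mathcal G$. Suppose that, for every probability measure $Q$ and $0<\epsilon\le1$, its $L^2(Q)$ covering number at radius $\epsilon b$ is at most $(A_0/\epsilon)^v$, where $A_0\ge e$ and $v\ge1$. Then the completely degenerate Hoeffding component $U^{(r)}(h)$ satisfies
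$$n^{r/2}\,\mathbb E\sup_{\mathcal G}|U^{(r)}(h)|\le C(\sigma\Gamma^{r/2}+bn^{-1/2}\Gamma^r),\qquad\Gamma=v\log(A_0b/\sigma),\tag{14}$$
with $C$ absolute.

**Lemma 4**

*On an event $\Omega$ of probability at least $1-n^{-1/40}$, UCV attains its minimum over $\mathcal H$, and every minimizer is within distance $1/5$ of $H_*$.*

*Proof.* The ratio $(\xi_H-\xi_{H_*})/N(H)$ is the centred U-statistic with kernel
$$\gamma_H=(\phi_{2H}-2\phi_H-\phi_{2H_*}+2\phi_{H_*})/N(H).$$
By (6), $N(H_*)\le C^dN(H)$, so each of the four terms is bounded by $C^dn$. Up to sign, each is the exponential of a function in a vector space of dimension $d(d+1)/2+1$. The covering condition therefore holds with $A_0\le C$ and $v\le Cd^2$ (van der Vaart & Wellner, 1996, lemmas 2.6.15 and 2.6.18 and theorem 2.6.7). Continuity in $H$ gives pointwise measurability.

For the degenerate part,
$$\mathbb E\gamma_H(X_1-X_2)^2\le CRn\{V(H)+V(H_*)\}/N(H)^2.$$
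We may thus apply (14) with $r=2$, $b=C^dn$ and $\sigma^2=C^dn/\ell^2$.

The linear part is indexed by $\gamma_H*f$. This function is bounded by $6\|f\|_\infty/N(H)$, and its second moment is at most $2\|f\|_\infty\{B(H)+B(H_*)\}/N(H)^2$. Both quantities are at most $C^d/\ell^2$. By Jensen's inequality, a cover of the kernels in $L^2(Q\times f)$ gives a cover of these functions in $L^2(Q)$. So (14) applies with $r=1$, $b=\sigma^2=C^d/\ell^2$ and $A_0\le C^dn$.

In both cases $\Gamma\le Cd^2\log n$. Hence $\Delta=\sup_H|\xi_H-\xi_{H_*}|/N(H)$ satisfies
$$\mathbb E\Delta\le C^d(\log n)^2n^{-1/2}\ell^{-1}\le C^d(\log n)^2n^{-1/10}.$$
By Markov's inequality, $\Omega=\{\Delta\le n^{-1/20}\}$ has the stated probability.

If $\delta(H,H_*)\ge1/5$, then (2) and (6) give $M(H)-M_*\ge C^{-d}M_*$, and hence $M(H)-M_*\ge C^{-d}N(H)$. On $\Omega$, therefore,
$${\rm UCV}(H)-{\rm UCV}(H_*)\ge(C^{-d}-Cn^{-1/5}-n^{-1/20})N(H)>0.$$
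The closed ball of radius $1/5$ is compact, which completes the proof. ∎

For $\delta=\delta(H,H_*)\le1/5$, write $H=H_*^{1/2}(I+E)H_*^{1/2}$. Then $\|E\|_F\le\min(2\delta,1/4)$. Put $z=H_*^{1/2}t$, $u_*=|z|^2$ and $\omega=\min(u_*^2,3e^{-u_*/4})$.

**Lemma 5**

*Let $S$ be $\mathbb R^d$ or $\{|t|\le T\}$, and let*
$$\Sigma_S^2=4\int_S\omega^2\big(\|f\|_\infty|\varphi|^2/n+R/n^2\big)dt.$$
*There is a random variable $Z$ with $\mathbb EZ\le4\Sigma_S$ such that, whenever $\delta(H,H_*)\le1/5$,*
$$|\xi(\{w(u_H)-w(u_*)\}1_S)|\le Z\|E\|_F,\qquad|w(u_H)-w(u_*)|\le4\omega\|E\|_F.$$

*Proof.* On the complex circle with centre $u_*$ and radius $u_*/2$, we have $|w|\le u_*^2$ and $|w-1|\le3e^{-u_*/4}$. Cauchy's estimate gives $u_*^j|w^{(j)}(u_*)|/j!\le2^j\omega$ for $j\ge1$. Since $u_H=u_*+z^{\rm T}Ez$,
$$w(u_H)-w(u_*)=\sum_{j\ge1}\langle E^{\otimes j},a_j\rangle,\qquad a_j=\frac{w^{(j)}(u_*)}{j!}(zz^{\rm T})^{\otimes j},\qquad\|a_j\|_F\le2^j\omega.$$
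Summing gives the second assertion.

Let $Z_j=\|\xi(a_j1_S)\|_F$, with $\xi$ applied entrywise. Summing (13) over the entries gives $\mathbb EZ_j\le2^j\Sigma_S$. By dominated convergence,
$$|\xi(\{w(u_H)-w(u_*)\}1_S)|\le\sum_{j\ge1}\|E\|_F^jZ_j.\tag{15}$$
Take $Z=\sum_j4^{1-j}Z_j$. ∎

We also have
$$|(N-M)(H)-(N-M)(H_*)|\le n^{-1}\|E\|_F\int u_*|\varphi|^2dt\le Cd\ell R\|E\|_F/n.\tag{16}$$

*Proof of* (3). Take $S=\mathbb R^d$. Since $\omega\le Cu_*$, (F4) gives $\int\omega^2|\varphi|^2dt\le C^d\ell^2$. Also $\int\omega^2dt\le C^d\ell^{-d/2}=C^dn\ell^2$. Thus $\Sigma_S\le C^d\ell n^{-1/2}$.

Let $\delta=\delta(\hat H_{\rm UCV},H_*)$. On $\Omega$, the inequality ${\rm UCV}(\hat H_{\rm UCV})\le{\rm UCV}(H_*)$, together with (2), lemma 5 and (16), gives
$$C^{-d}\ell^2\delta^2\le2(Z+C^d\ell/n)\delta.$$
Since $n^{-1/2}/\ell=n^{-d/(2d+8)}$, Markov's inequality proves (3).

*Proof of* (4). The bound with $r_n$ follows from (3) and the triangle inequality. It remains to prove the bound with $n^{-\alpha}$. Let $C_3\ge e$ be the constant in (3). If $C_3^d\ge e^{\sqrt{\log n}/2}$, then $d\ge c\sqrt{\log n}$. In that case
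$$r_n=n^{-1/2}\exp\Big\{\frac{2\log n}{d+4}+\sqrt{\log n}\Big\}\le C^dn^{-1/2}\le C^dn^{-\alpha},$$
and there is nothing more to prove.

Otherwise, (3) with $x=e^{\sqrt{\log n}/2}$ shows that $\delta(\hat H_{\rm UCV},H_*)\le r_n$ with probability at least $1-\varepsilon_n$. On that event ${\rm SCV}(\hat H_{\rm SCV})\le{\rm SCV}(H_*)$, and $\delta=\delta(\hat H_{\rm SCV},H_*)\le2r_n\le1/5$. With $S=\{|t|\le T\}$,
$${\rm SCV}(H)=N(H)-\int_{S^c}w(u_H)|\varphi|^2dt+\xi(w(u_H)1_S).$$
The same argument as before gives
$$\delta\le C^d\ell^{-2}\Big(Z+\int_{S^c}\omega|\varphi|^2dt+\ell/n\Big).\tag{17}$$

Put $\zeta=n^{1/(d+8)}$, so that $\zeta^{4-2s}=n^{-\alpha}$. Since $\omega\le C\ell^2|t|^4$, (F4) bounds the integral in (17) by
$$C\ell^2T^{4-2s}(\kappa d)^sR\le C^d\ell^2n^{-\alpha}.$$
The ball $S$ has volume at most $C^d\zeta^d$, so (F4) also gives
$$\Sigma_S\le C^d\ell^2\big\{n^{-1/2}\zeta^{\max(4-s,0)}+n^{-1}\zeta^{4+d/2}\big\}\le C^d\ell^2n^{-\alpha}.$$
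Here we used $\zeta^s\le\zeta^{4+d/2}=n^{1/2}$. Finally $\ell/n\le\ell^2n^{-1/2}$, and Markov's inequality in (17) proves (4). ∎

### Proofs of theorems 3 and 4

Both lower bounds use a standard two-point argument. Suppose that two laws of the sample have Kullback–Leibler divergence at most $1/4$, and that their sets of MISE minimizers are at distance $\rho$. By Pinsker's inequality, under one of these laws any given selector has error at least $\rho/2$ with probability at least $1/4$.

Our test densities have the form
$$f=\epsilon(\phi_{aI}+\theta\phi_{I/2})+(1-\epsilon-\epsilon\theta)\phi_{\sigma^2I},\tag{18}$$
with non-negative weights, $1\le a\le e$ and $\sigma\ge1$.

**Lemma 6**

*Suppose that $\epsilon\ge K^{-d}$ and that the terms of $|\varphi|^2$ other than $\epsilon^2e^{-a|t|^2}$ have total integral at most $e^{-2d}R/(2d)$. Then the density* (18) *lies in $\mathcal F_d(\kappa,4+d/4)$, where $\kappa$ depends only on $K$.*

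*Proof.* We have $\|f\|_\infty\le1$ and $R\ge\epsilon^2(4\pi e)^{-d/2}$, which gives (F1). Each $\nu_H$, including $\nu_0$, is a mixture of centred normal laws with covariances at most $I$. This gives (F4) and the upper bound in (F2).

For admissible $H$, the component $N(0,(2aI+H)^{-1})$ has weight at least $1-1/(2d)$, which gives the lower bound in (F2). Under every component, $t^{\rm T}At$ has variance at most $2\|A\|_F^2$ and squared mean at most $d\|A\|_F^2$. Centring at the mean under the main component gives ${\rm Var}_H(t^{\rm T}At)\le4\|A\|_F^2$. ∎

*Proof of theorem 3.* In (18) take $\theta=0$, $\epsilon=2^{-d/4}$ and $a\in\{1,e^\eta\}$, where $\eta=\min\{1,(n\epsilon d)^{-1/2}\}$. Lemma 6 applies for large $\sigma$. By joint convexity, the divergence between the two laws of the sample is at most
$$\tfrac12n\epsilon d(e^{-\eta}-1+\eta)\le n\epsilon d\eta^2/4\le1/4.$$

As $\sigma\to\infty$, the last term of (18) tends to zero in $L^2$. Hence $R-M(H)$ converges, uniformly in $H$, to $\epsilon^2(4\pi a)^{-d/2}G(H/a)$, where
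$$G(H)=2|I+H/2|^{-1/2}-\beta|I+H|^{-1/2}-a_0|H|^{-1/2},\qquad a_0=(n\epsilon^2)^{-1}\le2^{d/2}.$$
We have $G(\lambda I)>0$ for large $\lambda$, and the sets $\{G\ge g\}$ with $g>0$ are compact. So $G$ attains its maximum.

Put $q_1(\lambda)=\lambda/(1+\lambda/2)$ and $q_2(\lambda)=\lambda/(1+\lambda)$, so that $q_1>q_2$ and $q_1'>q_2'>0$. At a critical point of $G$, every eigenvalue $\lambda$ of $H$ solves
$$|I+H/2|^{-1/2}q_1(\lambda)-\beta|I+H|^{-1/2}q_2(\lambda)=a_0|H|^{-1/2}.$$
With the determinants held fixed, the left side is strictly increasing in $\lambda$. Hence $H=\lambda I$. The equation then becomes $q_1^{d/2+1}-\beta q_2^{d/2+1}=a_0$, whose left side is again strictly increasing. Thus $G$ has a unique maximizer $\lambda_*I$.

For large $\sigma$, minimizers of $M$ therefore exist and lie within $\sqrt d\,\eta/4$ of $a\lambda_*I$. Since $\delta(\lambda_*I,e^\eta\lambda_*I)=\sqrt d\,\eta$, the two sets of minimizers are at distance at least $\sqrt d\,\eta/2$. As $\sqrt d\,\eta=\min(d^{1/2},2^{d/8}n^{-1/2})$, the theorem follows. ∎

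*Proof of theorem 4.* In this range, (A) holds for large $n$ throughout the class. Moreover $C^d=n^{o(1)}$, and each of $d$, $\ell^{-1}$, $e^{Cd\ell}$ and $n^{1/2}r_n$ is $e^{o(d)}$.

(a) We refine the first term of (15), with $S=\mathbb R^d$. The entries of $a_1$ are $(e^{-|z|^2/2}-e^{-|z|^2})z_iz_j$. After a linear change of variables, their inverse transforms are differences of second derivatives of $\phi_I$ and $\phi_{2I}$. Their $L^1$ norms are therefore bounded by an absolute constant. For each entry $a$, the inequalities of Hölder and Young give
$$\int(\check a*f)^2f\le\|\check a*f\|_3^2\|f\|_3\le C\int f^3.$$
Also $\int\|a_1\|_F^2dt\le\int u_*^2e^{-u_*}dt\le Cd^2nV(H_*)$, and $V(H_*)\le\Phi(H_*)\le2R$. Hence (13) gives
$$\mathbb EZ_1\le CdR\{\Lambda(f)/n\}^{1/2}.$$

The other terms of (15) sum to at most $Z'\|E\|_F^2$, where $Z'=\sum_{j\ge2}4^{2-j}Z_j$ and $\mathbb EZ'\le C^dn^{-1/2}$. Using (1) in place of (2), we find that on $\Omega$ the error $\delta$ of UCV satisfies
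$$cRe^{-Cd\ell}\ell^2\delta^2\le2(Z_1+Cd\ell R/n)\delta+4Z'\delta^2.$$
The coefficient on the left is at least $n^{-o(1)}$, so the last term can be absorbed with probability tending to one. Markov's inequality proves (a) for UCV. The result for SCV follows because $r_n=e^{o(d)}n^{-1/2}$ and $\Lambda\ge1$.

(b) In (18) take $a=1$ and $\epsilon=\frac12(4/3)^{d/2}L^{-d}\le\frac12$. Let $f_0$ correspond to $\theta=0$, and let $f_1$ correspond to
$$\theta=\{8n\epsilon(4/3)^{d/2}\}^{-1/2}=n^{-1/2+o(1)}.$$
For large $n$, and then large $\sigma$, lemma 6 applies to both densities. Both have $\Lambda\le3L^d$, because $\phi_{I/2}\le2^{d/2}\phi_I$ and $\Lambda(\epsilon\phi_I)=2L^d$. Since $\int\phi_{I/2}^2/\phi_I=(4/3)^{d/2}$, the divergence between the laws of the sample is at most
$$n\int(f_1-f_0)^2/f_0\le n\epsilon\theta^2\{(4/3)^{d/2}+1\}\le1/4.$$

Let $H_0,H_1$ be the minimizers given by theorem 1, and let $\rho=\delta(H_0,H_1)$. Put $m(u)=u(e^{-u/2}-\beta e^{-u})$ and $R_0=\epsilon^2(4\pi)^{-d/2}$, so that $\int f_i^2\le2R_0$. Taking $D$ proportional to $I$ in (7) gives
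$$\tfrac d2V(H_i)=\int m(u_{H_i})|\varphi_i|^2dt,\qquad i=0,1.$$
Now $|\log V(H_1)-\log V(H_0)|\le\sqrt d\,\rho/2$ and $V(H_i)\le4R_0$. Also $|\log u_{H_1}-\log u_{H_0}|\le\rho$, and $um'(u)$ is bounded. Subtracting the two equations therefore gives
$$\int m(u_{H_1})(|\varphi_1|^2-|\varphi_0|^2)dt\le Cd^{3/2}R_0\rho.\tag{19}$$

Up to an error that vanishes as $\sigma\to\infty$, the left side of (19) is at least $2\epsilon^2\theta\int m(u_{H_1})e^{-3|t|^2/4}dt$. The measure $\epsilon^2e^{-3|t|^2/4}dt$ has mass $(4/3)^{d/2}R_0$. For large $d$, at least half of this mass lies in $\{d/3\le|t|^2\le d\}$. On that set $m(u_{H_1})\ge c\ell^2e^{-Cd\ell}$, because $c\ell I\preceq H_1\preceq C\ell I$. For large $\sigma$, (19) thus yields
$$\rho\ge cd^{-3/2}\ell^2e^{-Cd\ell}\,\theta(4/3)^{d/2}.$$
Since $\theta(4/3)^{d/2}=\frac12(L^d/n)^{1/2}$, the two-point argument proves (b). ∎
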